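# Beating Maximum Likelihood Compression on Every Stationary Source in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum likelihood (ML) compressor describes each new vector in $\mathbb R^k$ by a Gaussian with identity covariance, centered at the mean of the earlier vectors. On i.i.d. Gaussian data with $k\ge3$ it is beaten by James-Stein shrinkage. We show that Stein's phenomenon in compression needs neither Gaussianity nor independence. With the first vector given as a training sample, a single compressor can improve on ML at every step and on every stationary source if and only if $k\ge3$. More generally, a sequential compressor with positive conditional densities can be improved at a given step on all stationary sources exactly when a Markov chain that it generates is transient. This holds for every translation equivariant such compressor when $k\ge3$. We construct one compressor that beats ML on all stationary sources and has conditional redundancy at most $\frac k2\log(1+n\|\mu\|^2/k)+O(k^{2/3}\log k\,\log 2n)$ on $n$ i.i.d. $\mathcal N(\mu,I)$ vectors. When $k=\Theta(n)$, it is therefore minimax to first order on every ball of fixed radius about the origin.**

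## I. Introduction

This paper asks how much of Stein's paradox [2], [3] remains in universal compression when the model of the data is wrong. As usual for real valued data, a compressor is an assignment of probability densities, and description length is the negative logarithm of the density.

Santhanam and Bakshi [1] considered i.i.d. $\mathcal N(\mu,I)$ vectors in $\mathbb R^k$ and compressors that describe the next vector by a Gaussian centered at an estimate of $\mu$. They observed that for $k\ge3$ the James-Stein (JS) estimate gives shorter expected descriptions than the ML estimate, for every $\mu$ and at every step. When $k=\Theta(n)$ and $\mu$ lies in a fixed ball, they showed that ML has redundancy $\Theta(n\log n)$, while a mixture of JS compressors achieves the optimal order $\Theta(n)$.

These guarantees depend on the model. If the true noise variance is small, for instance, the JS compressor shrinks too much and loses to ML. We show that no other estimate of the mean repairs this: each one loses to ML on some stationary source.

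A compressor, however, can do more than move the center of a Gaussian. Let $q(y|x)$ describe the next symbol $y$ from the past $x=(x_1,\dots,x_l)$. Put $x'=(x_2,\dots,x_l,y)$ and $Ph(x)=\int q(y|x)h(x')\,dy$. The reweighted density $q(y|x)h(x')/Ph(x)$ shortens the description by
$$\log h(x')-\log Ph(x).$$
Under any stationary source, $x'$ and $x$ have the same law. The expected saving is therefore $\mathbb E\log(h/Ph)$, which is positive whenever $Ph<h$.

We prove that such an $h$ exists exactly when the Markov chain $P$ is transient, and that this mechanism accounts for every improvement valid on all stationary sources. We then show that in high dimensions the stronger guarantee costs nothing to first order: a suitable $h$ retains the savings of the JS compressor on Gaussian data.

The link between inadmissibility and transience is due to Brown [4], for a normal mean under squared error. Eaton [5] gave a recurrence condition for the admissibility of formal Bayes rules in general models. Under logarithmic loss, Komaki [6] and George, Liang and Xu [7] improved the flat prior Gaussian predictor using superharmonic priors. Admissibility in that model is studied in [8], and an asymptotic criterion for smooth models is given in [9]. Takanashi and McAlinn [10], [11] relate the admissibility of the flat prior predictor to recurrence in infinitely divisible location models. These are the closest results we know. They concern Bayes rules and compare risks within a specified model. Here the compressor need not be Bayes, its chain need not be reversible, and the source may have any marginals and any memory.

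Several of our tools are classical. The reweighting above is a Doob transform, and $\mathbb E\log(h/Ph)$ is the functional of Donsker and Varadhan [12]. Our converse adapts the shortest path construction known in ergodic optimization as Mañé's lemma [13]. We also use Nummelin's splitting of Markov chains [14].

Section II states the results, Section III builds the compressors, and Section IV proves the converses.

## II. Problem Setup and Main Results

Let $\mathcal X$ be an alphabet with a $\sigma$-finite reference measure. This is Lebesgue measure on $\mathbb R^k$ and counting measure on a countable set. A *compressor* $q$ is a sequence of jointly measurable conditional densities $q(y|x)$, with $x\in\mathcal X^l$ and $l\ge1$. At *step* $l$ it describes $X_{l+1}$ from the *window* $X=(X_1,\dots,X_l)$. The first symbol is a training sample, as in the conditional redundancy of [1]. Throughout, we assume $0<q(y|x)<\infty$ for all $x,y$. Logarithms are natural.

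### A. Savings and the window chain

The *saving* of $\tilde q$ over $q$ on a given source is
$$\Delta_l(\tilde q,q)=\mathbb E\log\frac{\tilde q(X_{l+1}|X)}{q(X_{l+1}|X)}.$$
It is defined when the positive or the negative part of the logarithm is integrable.

*Definition:* The compressor $\tilde q$ is *safe* against $q$ at step $l$ if $\Delta_l\ge0$ for every strictly stationary source on which $\Delta_l$ is defined. It *dominates* $q$ at step $l$ if $\Delta_l$ is defined and strictly positive for every strictly stationary source.

The steps of a compressor can be chosen separately, and their savings add. Domination at every step thus gives domination at every horizon.

The *window chain* of $q$ at step $l$ moves from $x$ to $x'=(x_2,\dots,x_l,y)$, where $y\sim q(\cdot|x)$. We write $P$ for its kernel. It is *recurrent* if, from every starting window, it almost surely visits each set of positive measure infinitely often. Otherwise it is *transient*.

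**Theorem 1:** Fix a compressor $q$ and a step $l$.

(a) If the window chain is transient, some $\tilde q$ with $\frac12\le\tilde q/q\le2$ dominates $q$. If it is recurrent, every safe $\tilde q$ equals $q$ almost everywhere.

(b) A compressor $\tilde q$ is safe if there is a measurable $h:\mathcal X^l\to(0,\infty)$ with
$$\tilde q(y|x)\ge q(y|x)\frac{h(x')}{h(x)}\tag{1}$$
for all $x,y$. Conversely, every safe $\tilde q$ satisfies (1) almost everywhere for some such $h$.

Both converses use only sources whose blocks of length $l+1$ have densities. □

On a finite alphabet the chain is always recurrent, so no improvement is possible.

### B. Translation equivariant compressors

A compressor on $\mathbb R^k$ or $\mathbb Z^k$ is *translation equivariant* if $q(y|x)$ is unchanged when the same vector is added to $y$ and to every $x_i$. Examples are compressors that encode, with a fixed positive density, the residual from a mean, a median, or a linear predictor whose coefficients sum to one. The ML compressor is $q_{ML}(\cdot|x)=\mathcal N(\bar x,I)$, where $\bar x=\frac1l\sum_ix_i$.

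**Theorem 2:** If $k\ge3$, every translation equivariant compressor on $\mathbb R^k$ or $\mathbb Z^k$ with positive conditional densities is dominated at every step. If $k\le2$, a compressor that is safe against $q_{ML}$ at a step equals $q_{ML}$ almost everywhere at that step. □

On i.i.d. $\mathcal N(\mu,I)$ sources alone, $q_{ML}$ can be improved in every dimension by inflating its variance [1]. Passing to all stationary sources restores Stein's threshold.

### C. Improving the ML compressor

The estimation based compressors of [1] cannot provide the improvement in Theorem 2.

**Proposition 3:** For any $k$ and $l$, if $\mathcal N(f(x),I)$ is safe against $q_{ML}$ at step $l$, then $f(x)=\bar x$ for all $x$. □

There is nevertheless an improvement in closed form. Put
$$S(x)=\sum_{i=1}^l\frac{2i}{l(l+1)}\,x_i,\qquad\alpha=\frac2{l+1},$$
and define
$$q^\circ(y|x)\ \propto\ e^{-\|y-\bar x\|^2/2}\,\big(\alpha^2+\|S(x')\|^2\big)^{-(k-2)/4}.$$

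**Theorem 4:** Let $k\ge3$. For every stationary source with $\mathbb E\log(1+\|X_1\|)<\infty$ and every $l\ge1$,
$$\Delta_l(q^\circ,q_{ML})\ge\frac{k-2}4\,\mathbb E\log\Big(1+\frac{2(k-2)}{4+(l+1)^2\|S(X)\|^2}\Big).\qquad\square$$

For comparison, let $q_{JS}$ be centered at the JS estimate $\big(1-\frac{k-2}{l\|\bar x\|^2}\big)\bar x$, taken to be $0$ when $\bar x=0$. On i.i.d. $\mathcal N(\mu,I)$ data [1], [3],
$$\Delta_l(q_{JS},q_{ML})=\frac{(k-2)^2}{2l^2}\,\mathbb E\frac1{\|\bar X\|^2}.\tag{2}$$

Theorem 4 has two immediate consequences.

- For an integrable ergodic source with mean $\mu\ne0$, we have $S(X)\to\mu$. Fatou's lemma gives $\liminf_l l^2\Delta_l\ge(k-2)^2/(2\|\mu\|^2)$, which is the limit that (2) gives for Gaussian data.
- Suppose $\|\mathbb EX_1\|^2\le R$, and the autocovariances of each coordinate have absolute sum at most $B$. Then $\mathbb E\|S\|^2\le R+2Bk/(l+1)$. For fixed $R,B$ and $k=\Theta(n)$, Jensen's inequality gives a total saving of $\Omega(n\log n)$ over $n$ steps.

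Our main quantitative result concerns the conditional redundancy on i.i.d. data with density $p_\mu=\mathcal N(\mu,I)$:
$$r_l(\mu,q)=\mathbb E\log\frac{p_\mu(X_{l+1})}{q(X_{l+1}|X)},\qquad R_n(\mu,q)=\sum_{l=1}^nr_l(\mu,q).$$
Note that $r_l(\mu,q_{ML})=k/(2l)$.

**Theorem 5:** There is an absolute constant $C$ with the following property. For every $k\ge3$ there is a compressor $q^*$, depending only on $k$, that dominates $q_{ML}$ at every step and satisfies, for all $\mu\in\mathbb R^k$ and $l\ge1$,
$$r_l(\mu,q^*)\le\frac k2\cdot\frac{\|\mu\|^2}{k+l\|\mu\|^2}+\frac{Ck^{2/3}\log k}{l}.$$
Consequently, for all $n\ge1$,
$$R_n(\mu,q^*)\le\frac k2\log\Big(1+\frac{n\|\mu\|^2}k\Big)+Ck^{2/3}(\log k)(1+\log n).\qquad\square$$

**Corollary 6:** Fix $R>0$, and let $n\to\infty$ with $k=\Theta(n)$. Then
$$\inf_q\sup_{\|\mu\|^2\le R}R_n(\mu,q)=\frac k2\log\Big(1+\frac{nR}k\Big)+o(n),$$
and $q^*$ attains this value up to $o(n)$. □

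## III. Compressors that dominate on every stationary source

We proceed in three stages.

- We turn functions satisfying $Ph\le h$ into safe compressors, and obtain such functions from transience.
- We prove transience for equivariant compressors, and find an explicit $h$ for $q_{ML}$.
- We build a more efficient $h$ from a weighted mean that tapers off on the oldest symbols. This proves Theorem 5.

### A. Superharmonic functions and savings

**Lemma 7:** Suppose (1) holds everywhere, and let $G(x,y)\ge0$ be the logarithm of the ratio of its left side to its right side. Then $\Delta_l(\tilde q,q)\ge\mathbb EG$ for every stationary source on which $\Delta_l$ is defined.

*Proof:* Write $\log(\tilde q/q)=D+G$, where $D=\log h(X')-\log h(X)$. Let $D_c$ be the same difference with $\log h$ clipped to $[-c,c]$. Stationarity gives $\mathbb ED_c=0$. The positive and negative parts of $D_c$ increase to those of $D$ as $c\to\infty$, so $\mathbb ED_+=\mathbb ED_-$.

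If this common value is finite, then $\Delta_l=\mathbb EG$. Otherwise the positive part of $D+G$ has infinite mean, and $\Delta_l=+\infty$ if it is defined. □

This proves the direct part of Theorem 1(b). In particular, if $Ph\le h$, the compressor
$$q^h(y|x)=q(y|x)\frac{h(x')}{Ph(x)}$$
satisfies (1), and
$$\Delta_l(q^h,q)\ge\mathbb E\log\frac{h(X)}{Ph(X)}.\tag{3}$$

The window chain has two properties that we use repeatedly. First, $P^t(x,\cdot)$ has a positive density for every $x$ and every $t\ge l$. Second, by Fubini's theorem, if $N$ is null then $P(x,N)=0$ for almost every $x$. Every power of $P$ has both properties.

**Lemma 8:** (a) If $P$ is transient, there is $h$ with $1\le h\le2$ and $Ph<h$ everywhere.

(b) If $P$ is recurrent, every finite $h\ge0$ with $Ph\le h$ a.e. is a.e. constant.

(c) If $P$ is recurrent, so is $P^m$ for every $m\ge1$.

*Proof:* (a) Take a set $A$ of positive measure for which recurrence fails. Let $f(x)$ be the probability of visiting $A$ at some time $t\ge0$, starting from $x$. Then $Pf\le f$.

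Suppose $Pf=f$ a.e. Then $P^lf=1$ at some point of $A$, so $f=1$ a.e. by positivity. Hence $P^tf\equiv1$ for all $t\ge l$, and $A$ is visited infinitely often from every start. This contradicts the choice of $A$.

So $f-Pf>0$ on a set of positive measure. The function $h=1+\sum_{j\ge0}2^{-j-1}P^jf$ then satisfies $h-Ph\ge2^{-l-1}P^l(f-Pf)>0$.

(b) Start the chain from a law with a density, so that all later windows have densities. For every $c$, the function $\min(h,c)$ along the chain is a bounded supermartingale, and so converges. Each set of positive measure is visited infinitely often, so $\min(h,c)$ must be a.e. constant.

(c) If $P^m$ were transient, the proof of (a) would give a bounded $h$ with $P^mh<h$. Then $H=\sum_{j<m}P^jh$ would satisfy $PH<H$ everywhere, contradicting (b). □

Lemma 8(a) and (3) prove the direct part of Theorem 1(a).

### B. Equivariant compressors in dimension at least three

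We prove the first assertion of Theorem 2 by showing that the window chain is transient. Suppose that it is recurrent. We use the Chung-Fuchs theorem [15]: a random walk in $\mathbb R^k$, $k\ge3$, whose step is not confined to a proper subspace, visits every bounded set only finitely often.

On $\mathbb Z^k$, record the value of the window each time all its entries are equal. By equivariance these values form a random walk, and by positivity its step has full support. Recurrence makes this walk visit $0$ infinitely often, a contradiction.

On $\mathbb R^k$, the chain is irreducible with respect to Lebesgue measure. By the existence of small sets [14, Theorem 5.2.2], there are a set $A_0$ of positive measure, an integer $m$, a number $0<\delta<1$ and a probability measure $\beta$ such that
$$P^m(x,\cdot)\ge\delta\beta\qquad\text{for all }x\in A_0.$$
Replacing $m$ by $m+l$ and $\beta$ by $\beta P^l$, we may assume that $\beta$ has a density.

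Some slice $\{x\in A_0:x_l=z\}$ has positive measure in the remaining coordinates (for $l=1$ it is a point). By equivariance we may take $z=0$. Let $A$ be the union of the translates of this slice by constant windows. For $x\in A$, a transition of $P^m$ can be generated by tossing a coin with probability $\delta$ of heads. On heads, the next window is $(x_l,\dots,x_l)+U$ with an independent $U\sim\beta$. On tails, it is drawn from the residual kernel, which is also equivariant.

By Lemma 8(c), the chain $P^m$ visits $A\cap\{\|x_l\|\le1\}$ infinitely often, so infinitely many heads occur there. Let $\Theta_j$ be the value of $x_l$ when the $j$th head is tossed. By equivariance, the increments $\Theta_{j+1}-\Theta_j$ are i.i.d.

Each increment is $U_l$ plus a displacement whose conditional law depends on $U$ only through the differences $U_i-U_l$. Given these differences, $U_l$ has a density, so the increment has a density. Yet $\|\Theta_j\|\le1$ infinitely often, contradicting the Chung-Fuchs theorem. □

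### C. The closed form compressor

For the rest of this section, $P$ is the window chain of $q_{ML}$ and $Z\sim\mathcal N(0,I)$. For weights $a\in\mathbb R^l$, write $a\cdot x=\sum_ia(i)x_i$, and set $a(i)=0$ for $i\le0$. Direct substitution gives
$$a\cdot x'=a^+\cdot x+a(l)(y-\bar x),\qquad a^+(i)=a(i-1)+\frac{a(l)}l.\tag{4}$$
The weights of $S$ satisfy $a^+=a$, so $S(x')=S(x)+\alpha(y-\bar x)$. Under $P$, the statistic $S$ is thus a Gaussian random walk.

*Proof of Theorem 4:* Put $p=(k-2)/4$ and
$$g(z)=(\alpha^2+\|z\|^2)^{-p}=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}e^{-t\alpha^2-t\|z\|^2}dt.$$
With $u=t/(1+2t\alpha^2)\le t$, we have $\mathbb Ee^{-t\|z+\alpha Z\|^2}=(1-2u\alpha^2)^{k/2}e^{-u\|z\|^2}$. Changing variables to $u$ and using $k/2-p-1=p$,
$$\begin{aligned}\mathbb Eg(z+\alpha Z)&\le\frac1{\Gamma(p)}\int_0^{1/(2\alpha^2)}u^{p-1}(1-2u\alpha^2)^pe^{-u(\alpha^2+\|z\|^2)}du\\&\le(\alpha^2+\|z\|^2+2p\alpha^2)^{-p}.\end{aligned}$$
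Now $q^\circ=q_{ML}^h$ for $h=g\circ S$. Since $\log g$ is Lipschitz, $\log(h/Ph)$ is bounded. The moment assumption makes $\log h(X)$ integrable, so the saving is defined. The theorem follows from (3). □

### D. Tapered means and the proof of Theorem 5

For $k$ below any fixed threshold, every dominating compressor satisfies Theorem 5 if $C$ is large enough, and Theorem 2 supplies one. We therefore assume that $k$ is large. All implied constants below are absolute. Put
$$\epsilon=k^{-1/3}\log k,\qquad\lambda=1+\frac{l\|\mu\|^2}k.$$
We must construct a dominating $q^*$ whose saving on i.i.d. $\mathcal N(\mu,I)$ data satisfies
$$\Delta_l(q^*,q_{ML})\ge\frac k{2l\lambda}-O\Big(\frac{\epsilon k}l\Big).\tag{5}$$

*Construction.* Let $b=l$ if $l\le k^{2/3}$, and $b=\lceil\epsilon l\rceil$ otherwise. Define
$$a_0(i)=c\min(i/b,1),\qquad c=\frac1{l-(b-1)/2},\qquad a_{t+1}=a_t^+.$$
By (4), each $a_t$ is a nondecreasing probability vector, so $a_t(l)\ge1/l$. Set
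$$F(z)=\max(1,l\|z\|^2)^{-(k-2)/2},\qquad w(x)=F(a_0\cdot x).$$
Iterating (4) gives
$$P^tw(x)=\mathbb EF(a_t\cdot x+\sqrt{v_t}Z),\qquad v_t=\sum_{j<t}a_j(l)^2\ge\frac t{l^2}.\tag{6}$$

The function $F$ is the minimum of a constant and a multiple of $\|z\|^{2-k}$. It is therefore superharmonic, and $\mathbb EF(z+\sqrt vZ)\le F(z)$. Moreover, the average of $\|\cdot\|^{2-k}$ over any sphere of radius $\rho$ is at most $\rho^{2-k}$, and $\mathbb E\|Z\|^{2-k}=2^{1-k/2}/\Gamma(k/2)\le1$. Hence, for $t\ge1$,
$$P^tw\le(l/t)^{(k-2)/2}.\tag{7}$$
It follows that
$$h=k^{-2k}+\sum_{t\ge0}P^tw$$
is bounded above and away from zero, and that $h-Ph=w>0$. We define
$$q^*(y|x)=\begin{cases}\dfrac{q_{ML}(y|x)h(x')+w(x)\,q_{JS}(y|x)}{h(x)},&l\le k^{2/3},\\[2ex]q_{ML}^h(y|x),&l>k^{2/3}.\end{cases}$$
Both expressions integrate to one, satisfy (1) strictly, and have $\log(q^*/q_{ML})$ bounded below. By Lemma 7, $q^*$ dominates $q_{ML}$.

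Domination already gives (5) when $\lambda>1/\epsilon$. From now on we assume $\lambda\le1/\epsilon$, and write
$$z=a_0\cdot X,\qquad\xi=z-\mu\sim\mathcal N(0,\|a_0\|^2I),\qquad M=\max(1,l\|z\|^2).$$
Note that $1/l\le\|a_0\|^2\le c\le2/l$.

*The steps $l\le k^{2/3}$.* Here $a_t=a_0$ for all $t$. By (6) and (7), $P^tw/w\le\min\{1,(lM/t)^2\}$, and so
$$h/w\le k^{-2k}M^{k/2}+3lM.$$
The variable $M$ is stochastically at most $1+2k/\epsilon+4\chi_k^2$, and $\mathbb E(\chi_k^2)^k\le(3k)^k$. Thus $(\mathbb EM^k)^{1/k}\le k^2$, which gives $\mathbb E(h/w)\le k^4$.

Since $q^*\ge(w/h)q_{JS}$, equation (2) and Jensen's inequality yield
$$\Delta_l(q^*,q_{ML})\ge\frac{(k-2)^2}{2lk\lambda}-4\log k.$$
This proves (5), because $\log k\le\epsilon k/l$ in this range.

*The steps $l>k^{2/3}$.* Now $\epsilon l\le b\le2\epsilon l$ and $c\le(1+\epsilon)/l$. The purpose of the taper is to make the regression coefficient of every $a_t$ on $a_0$ exceed one.

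**Lemma 9:** Let $\gamma_t=\langle a_t-a_0,a_0\rangle/\|a_0\|^2$. Then
$$\gamma_t\ge(1-4\epsilon)\frac t{2l}\quad\text{for }1\le t\le\epsilon b,\qquad\gamma_t\ge\frac{\epsilon^2}{10}\quad\text{for }t>\epsilon b.$$

*Proof:* Unrolling the recursion gives
$$a_t(i)=a_0(i-t)+\frac1l\sum_{j=1}^{\min(i,t)}a_{t-j}(l).\tag{8}$$
By monotonicity, $a_{t+1}(l)\le(1+1/l)a_t(l)$, so $a_t(l)\le ec\le3/l$ for $t\le l$. For $t>l$, (8) makes $a_t(l)$ an average of its $l$ predecessors. Hence $a_t(l)\le3/l$ for all $t$.

Put $\tau=\min(t,b)$ and $u(i)=(1-i/b)_+$. For $i\le b$, (8) gives $a_t(i)\le a_0(i-\tau)+3\tau/l^2$. Also $\sum_iu(i)=(b-1)/2\le\epsilon l/2$, and for $0\le j\le b$,
$$\sum_ia_0(i-j)u(i)=c\,\frac{(b-j)^3-(b-j)}{6b^2}.$$
Using this with $j=0$ and $j=\tau$,
$$\begin{aligned}\langle a_0-a_t,u\rangle&\ge\frac{c\tau}2\Big(1-\frac\tau b+\frac{\tau^2-1}{3b^2}\Big)-\frac{3\epsilon\tau}{2l}\\&\ge\frac\tau{2l}\Big(\max\Big\{1-\frac\tau b,\frac14\Big\}-3\epsilon\Big)>0.\end{aligned}$$
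Finally, $a_0=c(1-u)$, and both $a_0$ and $a_t$ sum to one. Therefore $\gamma_t=c\langle a_0-a_t,u\rangle/\|a_0\|^2\ge\langle a_0-a_t,u\rangle$, and both bounds follow. □

Since $a_t-(1+\gamma_t)a_0$ is orthogonal to $a_0$, the vector $a_t\cdot X$ equals $z+\gamma_t\xi$ plus a centered isotropic Gaussian independent of $z$. By (6) and superharmonicity,
$$\mathbb E[P^tw(X)\mid z]\le F(z+\gamma_t\xi).\tag{9}$$

Let $\mathcal E$ be the event, determined by $z$, on which
$$\Big|\frac{\|\xi\|^2}{k\|a_0\|^2}-1\Big|\le\epsilon\qquad\text{and}\qquad|\langle\mu,\xi\rangle|\le\frac{\epsilon k}l.$$
Chebyshev's inequality gives $\Pr(\mathcal E^c)\le4\lambda/(k\epsilon^2)\le4\lambda\epsilon$. On $\mathcal E$ we have $l\|z\|^2=(1+O(\epsilon))\lambda k\in[1,k^2]$, and
$$\kappa:=\frac{\langle z,\xi\rangle}{\|z\|^2}=\frac{1+O(\epsilon)}\lambda.$$
Projecting onto $z$ shows that $\|z+\gamma_t\xi\|\ge(1+\gamma_t\kappa)\|z\|$. So on $\mathcal E$, (9) implies
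$$\frac{\mathbb E[P^tw\mid z]}w\le(1+\gamma_t\kappa)^{-(k-2)}.\tag{10}$$

For a sufficiently large absolute constant $C_1$, set
$$\sigma=(1-C_1\epsilon)\frac k{2l\lambda},\qquad K=\frac{k\epsilon^2}{20\lambda}.$$
We bound the terms of $Ph=k^{-2k}+\sum_{t\ge1}P^tw$ on $\mathcal E$ in three ranges.

- For $t\le\epsilon b$, Lemma 9 bounds (10) by $e^{-t\sigma}$. Here we use $t/(2l)\le\epsilon^2$ and $\log(1+s)\ge s(1-s)$.
- For $\epsilon b<t\le k^4l$, Lemma 9 bounds (10) by $e^{-K}$.
- For $t>k^4l$, (7) gives $P^tw/w\le(k^2l/t)^{(k-2)/2}$. These terms and $k^{-2k}/w$ sum to at most $lk^{7-k}\le k^4le^{-K}$.

Hence, on $\mathcal E$,
$$\frac{\mathbb E[Ph\mid z]}w\le\frac1{e^\sigma-1}+2k^4le^{-K}.$$
We have $K\ge(\log k)^3/20$ and $\sigma/K\le10/(l\epsilon^2)\le\frac12$. The ratio of the second term to the first is therefore at most
$$2k^4l\sigma e^{\sigma-K}\le k^5e^{-K/2}\le\epsilon.$$

The quantity $\log(h/Ph)=\log(1+w/Ph)$ is nonnegative and convex in $Ph$, and $w$ is a function of $z$. By (3), conditional Jensen, and concavity of the logarithm,
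$$\Delta_l(q^*,q_{ML})\ge\Pr(\mathcal E)\log\Big(1+\frac{e^\sigma-1}{1+\epsilon}\Big)\ge(1-4\lambda\epsilon)\frac\sigma{1+\epsilon}.$$
This is (5). Subtracting from $k/(2l)$ gives the bound on $r_l$. Summing over $l$ and comparing with an integral gives the bound on $R_n$. □

## IV. Converses and the lower bound on the redundancy

### A. Every safe compressor satisfies (1)

Let $\tilde q$ be safe, and put $\Lambda(x,y)=\log(\tilde q(y|x)/q(y|x))$. For a finite word, let $L$ be the sum of $\Lambda$ over its consecutive blocks of length $l+1$. For a word of length $N\ge2l$, let $L^{\rm cyc}$ be the sum over its $N$ cyclic blocks.

We claim that $L^{\rm cyc}\ge0$ a.e. Otherwise there is a set of words, of finite positive measure, on which $L^{\rm cyc}<0$ and all $N$ summands are bounded. Draw a word uniformly from this set and repeat it periodically with a uniformly random phase. This source is stationary, its blocks of length $l+1$ have densities, and its saving is $\mathbb EL^{\rm cyc}/N<0$, a contradiction.

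By Fubini's theorem we can fix a window $o$ such that, for every $j\ge0$ and almost every $(u,x)\in\mathcal X^j\times\mathcal X^l$,
$$L(oux)+L(xo)=L^{\rm cyc}(oux)\ge0.$$
Here juxtaposition denotes concatenation. Define the measurable function
$$\psi(x)=\inf_{j\ge0}\ \operatorname*{ess\,inf}_{u\in\mathcal X^j}L(oux).$$
It is finite a.e., since $-L(xo)\le\psi(x)\le L(ox)$ a.e.

The word $ouxy$ begins with $o$ and ends with $x'$. So for every $j$ and almost every $(u,x,y)$,
$$\psi(x')\le L(ouxy)=L(oux)+\Lambda(x,y).$$
Taking infima gives $\psi(x')\le\psi(x)+\Lambda(x,y)$ a.e. This is (1) with $h=e^\psi$, redefined to be $1$ where $\psi$ is infinite.

Integrating (1) over $y$ gives $Ph\le h$ a.e. If $P$ is recurrent, Lemma 8(b) makes $h$ a.e. constant. Then $\tilde q\ge q$ a.e., and equality follows because both are densities. This completes the proof of Theorem 1. □

### B. Dimensions one and two

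Extend a window to a sequence $x_1,x_2,\dots$. The ML residuals $e_t=x_t-\frac1l\sum_{j=1}^lx_{t-j}$ and the differences $d_t=x_t-x_{t-1}$ satisfy
$$\sum_{i=0}^{l-1}\frac{l-i}l\,d_{t-i}=e_t.\tag{11}$$
The coefficients are positive and strictly decreasing. By the Eneström-Kakeya theorem, all characteristic roots of this recursion lie strictly inside the unit circle.

Run the window chain of $q_{ML}$ from the zero window. After $t\ge l$ moves, the window is centered Gaussian with covariance $\Sigma_t\otimes I$, where $\Sigma_t\succeq\Sigma_l\succ0$. Its $l-1$ differences have bounded variance by (11), and each coordinate of $S$ has variance $\alpha^2t$. Together these form a linear coordinate system, so Hadamard's inequality gives $\det\Sigma_t=O_l(t)$. On the unit ball, the density of the window is therefore at least a positive constant times $t^{-k/2}$.

If the chain were transient, the function $h$ of Lemma 8(a) would satisfy $\sum_tP^t(h-Ph)(0)\le1$. But $h-Ph>0$, so this sum diverges when $k\le2$. The chain is thus recurrent, and Theorem 1 completes the proof of Theorem 2. □

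### C. Estimation based compressors

*Proof of Proposition 3:* Put $g(x)=f(x)-\bar x$. A move from $x$ with residual $e=y-\bar x$ saves
$$\langle g(x),e\rangle-\tfrac12\|g(x)\|^2\le\tfrac12\|e\|^2.$$
A closed path of windows, repeated with a uniformly random phase, is a stationary source. So the total saving on every closed path is nonnegative.

We claim that from any window $x$ there is a path to the zero window whose first residual is zero and whose squared residuals have arbitrarily small sum. Any window can be reached from any other in $l$ moves. The residuals of those moves are linear in the two windows, and vanish if both are the same constant window. Now start from $x$ with zero residuals. By (11), the window converges to the constant window with value $S(x)$, so we can join that window at arbitrarily small cost. We then reach zero through $N$ equally spaced constant windows, at total cost $O(1/N)$. This proves the claim.

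Suppose that $g$ vanishes on all windows reachable from zero in fewer than $j$ moves, which is vacuous for $j=0$. Let $x$ be reachable in $j$ moves. The path to $x$ saves nothing. The return path saves at most $-\frac12\|g(x)\|^2$ plus an arbitrarily small amount. Hence $g(x)=0$. Every window is reachable in $l$ moves, so induction finishes the proof. □

### D. Comparison with Pinsker's bound

The leading term of $r_l$ in Theorem 5 is half of Pinsker's linear minimax risk [16]; see [17] for the analogue in predictive density estimation. By (2) and Jensen's inequality, $q_{JS}$ attains it up to $2/l$. The minimax value in Corollary 6 is therefore classical. What is new is that it can be attained while dominating ML on every stationary source. We include the lower bound for completeness.

*Proof of Corollary 6:* Theorem 5 gives the upper bound. For the lower bound, fix $0<\delta<1$ and draw $\mu\sim\mathcal N(0,(1-\delta)RI/k)$. Let $J$ be the indicator of $\|\mu\|^2\le R$, and let $Y=(X_1,\dots,X_{n+1})$. Then
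$$\begin{aligned}\frac k2\log\Big(1+\frac{(1-\delta)(n+1)R}k\Big)&=I(\mu;Y)\\&\le\log2+I(\mu;Y\mid J=1)+\frac{n+1}2\,\mathbb E\big[\|\mu\|^2(1-J)\big].\end{aligned}$$
The last term is $o(n)$ by concentration of $\|\mu\|^2$. Under the prior conditioned on $J=1$, the average of $R_n(\mu,q)$ for any $q$ is at least
$$I(\mu;Y\mid J=1)-I(\mu;X_1\mid J=1)\ge I(\mu;Y\mid J=1)-R/2.$$
Let $n\to\infty$ and then $\delta\to0$. □

## V. Conclusion

For compressors with positive conditional densities, improvement on all stationary sources is equivalent to transience of the window chain. For the ML compressor it is possible exactly when $k\ge3$, and it cannot be achieved by changing only the estimate of the mean. When $k=\Theta(n)$, it is compatible with first order minimax redundancy on Gaussian balls of fixed radius. We do not know the optimal order of the remainder $k^{2/3}\log k$ in Theorem 5, and we have not addressed the cost of computing $q^*$.

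## References

[1] N. P. Santhanam and M. Bakshi, "Universal compression of high dimensional Gaussian vectors with James-Stein shrinkage," *IEEE International Symposium on Information Theory*, 2023.

[2] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," *Proc. Third Berkeley Symp. Math. Statist. Probab.*, pp. 197–206, 1956.

[3] W. James and C. Stein, "Estimation with quadratic loss," *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, pp. 361–379, 1961.

[4] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, pp. 855–903, 1971.

[5] M. L. Eaton, "A statistical diptych: Admissible inferences—recurrence of symmetric Markov chains," *Ann. Statist.*, vol. 20, pp. 1147–1179, 1992.

[6] F. Komaki, "A shrinkage predictive distribution for multivariate normal observables," *Biometrika*, vol. 88, pp. 859–864, 2001.

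[7] E. I. George, F. Liang, and X. Xu, "Improved minimax predictive densities under Kullback-Leibler loss," *Ann. Statist.*, vol. 34, pp. 78–91, 2006.

[8] L. D. Brown, E. I. George, and X. Xu, "Admissible predictive density estimation," *Ann. Statist.*, vol. 36, pp. 1156–1170, 2008.

[9] F. Komaki, "Shrinkage priors for Bayesian prediction," *Ann. Statist.*, vol. 34, pp. 808–819, 2006.

[10] K. Takanashi and K. McAlinn, "Inadmissibility and transience," arXiv:2310.17891, 2023.

[11] K. Takanashi and K. McAlinn, "An entropy-energy identity for predictive Kullback-Leibler regret in infinitely divisible location models," arXiv:2605.27253, 2026.

[12] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, pp. 1–47, 1975.

[13] R. Mañé, "Generic properties and problems of minimizing measures of Lagrangian systems," *Nonlinearity*, vol. 9, pp. 273–310, 1996.

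[14] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[15] K. L. Chung and W. H. J. Fuchs, "On the distribution of values of sums of random variables," *Mem. Amer. Math. Soc.*, no. 6, 1951.

[16] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problemy Peredachi Informatsii*, vol. 16, no. 2, pp. 52–68, 1980.

[17] X. Xu and F. Liang, "Asymptotic minimax risk of predictive density estimation for non-parametric regression," *Bernoulli*, vol. 16, pp. 543–560, 2010.
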